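\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cand}{\operatorname{cand}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\Pos}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{Metric Distortion of Iterative Line-up Elections:\\
A Short Proof by Pricing Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a metric line-up election, voters, candidates, and positions lie in one
metric space, and each position must receive a different candidate. Jerrett,
Han, and Anshelevich proved that filling the positions one at a time, with a
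single-winner rule of distortion $\delta$, has distortion at most $2\delta+1$.
Plurality veto therefore gives distortion at most $7$. Their proof builds an
intermediate matching and follows a permutation of the candidates through a
charging argument.

We give a short proof that needs neither the matching nor the permutation. We
price the candidates so that the chosen and optimal line-ups have the same
total price, and then compare the line-ups at a single position. The argument
also recovers their bound of $5$ for serial dictatorship on position
preferences. Changing one price improves the bound for plurality veto from $7$
to $4$.
\end{abstract}

\section{Introduction}

In the spatial view of voting, voters and candidates are points of a metric
space, and a voter's cost for a candidate is the distance between them. A
voting rule usually sees only the rankings that these distances induce. Its
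\emph{distortion} is the largest factor by which the total cost of its choice
can exceed the optimum \citep{ABEPS}.

A \emph{line-up election} fills several positions from one pool of candidates
\citep{BBFKN}. In the metric version of \citet{JHA}, the positions are points
of the space too. Putting candidate $c$ in position $p$ costs voter $v$ the
amount $d(v,c)+d(c,p)$, and the social cost adds these amounts over all voters
and positions. An obvious mechanism, \emph{iterative election}, holds a
single-winner election for each position in turn. The difficulty in analyzing
it is that an early position may take the candidate that a later one needs.
The main theorem of \citet{JHA} limits the damage: a single-winner rule of
distortion $\delta$ yields a line-up of distortion at most $2\delta+1$. This
paper gives a simpler proof of that theorem.

\subsection{Our Contributions}

Table~\ref{tab:results} lists the bounds proved here. Statement numbers for
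\citet{JHA} refer to the arXiv version.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
Mechanism & \citet{JHA} & This paper\\ \hline
Iterative election, rule of distortion $\delta$
 & $2\delta+1$ (Thm.~3.10) & $2\delta+1$ (Thm.~\ref{thm:main})\\ \hline
Iterative election, plurality veto
 & $7$ (Cor.~3.11) & $7$ (Cor.~\ref{cor:seven}), $4$ (Thm.~\ref{thm:four})\\ \hline
Serial dictatorship by positions
 & $5$ (Thm.~4.4) & $5$ (Thm.~\ref{thm:five})\\ \hline
\end{tabular}
\caption{Upper bounds on distortion with $m$ candidates and $\ell\le m$ positions.}
\label{tab:results}
\end{table}

Jerrett et al.\ derive these three bounds from a comparison theorem with two
parameters $\alpha$ and $\beta$ (their Lemma~3.12 and Theorem~3.13). To prove
it, they construct a third matching by a three-step procedure and establish
properties of the permutation relating it to the optimum. They then expand the
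cost into four sums, and count how often each distance appears for each of
four classes of candidates. We know of no other earlier proof.

In Section~\ref{sec:voters} we prove the comparison theorem from one triangle
inequality and three short cases. The new step is to give a \emph{common
price} to all candidates that appear in just one of the two line-ups. These
prices cancel by counting, so we never have to decide which candidate replaces
which. Section~\ref{sec:positions} applies the theorem to serial dictatorship.

The comparison theorem needs a small correction. It is printed with the factor
$\alpha+\beta+1$ under the sole condition $\alpha+\beta\ge2$, but its proof
also uses $\alpha\ge1$ and $\beta\ge0$. Both hold in all three applications.
For $\beta\ge0$ and $\alpha+\beta\ge2$ we prove the factor
$\max\{\alpha,1\}+\beta+1$, which is the printed factor when $\alpha\ge1$.
Appendix~\ref{app:tight} shows that our factor is best possible, so the
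printed one fails when $\alpha<1$. It also settles the case of negative
$\beta$. Appendix~\ref{app:veto} proves the bound of $4$ for plurality veto.
The proofs in the body do not depend on either appendix.

\subsection{Related Work}

For a single winner, deterministic ordinal rules have distortion at least $3$
\citep{ABEPS}. This value was attained by \citet{GHS}, and then by the
plurality veto rule of \citet{KK}. \citet{GHK} showed that repeating a
single-winner rule preserves its distortion when the outcome is a committee
with additive costs and no positions. \citet{KAM} study repetition when the
outcome is a ranking and voters have known, non-increasing weights on its
places. They obtain $3\delta$ for a general rule and $3$ for a fractional form
of plurality veto. Their costs contain no candidate--position distances.
Appendix~\ref{app:veto} adapts one of their lemmas.

We keep several ideas from \citet{JHA}: routing a candidate--position distance
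through a voter, treating separately the candidates common to both line-ups,
and comparing a position directly with its optimal candidate when that
candidate is unused. The short reductions in Lemma~\ref{lem:round} and
Theorem~\ref{thm:five} are also theirs, and we include their proofs. Prices
that cancel over a matching are a classical device for the assignment problem
\citep{Kuhn}. In work on distortion, \citet{GKRSV} similarly add up per-agent
inequalities that are offset by virtual distances. Our contribution is the
choice of prices that makes such an argument work for line-ups.

\section{Model and Preliminaries}

A set $\V$ of $n$ voters, a set $\Cand$ of $m$ candidates, and a set $\Pos$ of
$\ell\le m$ positions lie in a metric space $(X,d)$. Several of them may occupy
the same point. A \emph{matching} is an injective map $M\colon\Pos\to\Cand$,
and $\cand(M)$ denotes its image. Write
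\[
 a(c)=\frac1n\sum_{v\in\V}d(v,c),\qquad w(c,p)=a(c)+d(c,p),
\]
so that $w(c,p)$ is the average cost to a voter of putting $c$ in position
$p$. The social cost of $M$ is
\[
 \cost(M)=n\sum_{p\in\Pos}w(M(p),p).
\]

\begin{defn}
A mechanism has \emph{distortion} at most $\rho$ if its output $M$ satisfies
$\cost(M)\le\rho\cost(M^*)$ for every input, every metric consistent with that
input, and every matching $M^*$.
\end{defn}

A \emph{standard election} has no positions and selects one candidate $c$, at
cost $\sum_v d(v,c)$. Distortion is defined for it in the same way.

For any candidates $c,y$ and position $p$, averaging
$d(c,p)\le d(c,v)+d(v,y)+d(y,p)$ over the voters gives
\begin{equation}\label{eq:triangle}
 d(c,p)-a(c)\le w(y,p).
\end{equation}

\section{Knowing Ordinal Voter Preferences}\label{sec:voters}

Suppose that, for each position $p$, every voter $v$ ranks the candidates by
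$d(v,c)+d(c,p)$. \emph{Iterative election} visits the positions in any order.
At position $p$ it applies a base rule to the rankings for $p$, restricted to
the unassigned candidates, and assigns the winner to $p$.

\begin{lem}\label{lem:round}
Let $M$ be the output of iterative election with a base rule of distortion at
most $\delta$ in standard elections. Then $w(M(p),p)\le\delta\,w(c,p)$ for
every position $p$ and every candidate $c\notin\cand(M)$.
\end{lem}

\begin{proof}
Fix $p$, and give $X\times\mathbb{R}$ the sum of the two metrics. Place each
voter $v$ at $(v,0)$ and each candidate $c$ at $(c,d(c,p))$. Their distance is
now $d(v,c)+d(c,p)$, so the round for $p$ is a standard election in which $c$
costs $n\,w(c,p)$. Every candidate outside $\cand(M)$ takes part in this round.
\end{proof}

\begin{thm}\label{thm:main}
Iterative election with a base rule of distortion at most $\delta$, where
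$\delta\ge1$, has distortion at most $2\delta+1$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:round}, Theorem~\ref{thm:compare} below applies with
$\alpha=\beta=\delta$.
\end{proof}

Only the inequality in Lemma~\ref{lem:round} is used, so the bound holds for
any base mechanism that guarantees it, whatever information that mechanism
receives. Plurality veto has distortion at most $3$ in standard elections
\citep{KK}, which gives the following.

\begin{cor}\label{cor:seven}
With plurality veto as its base rule, iterative election has distortion at
most $7$.
\end{cor}

It remains to prove the comparison theorem. Its hypothesis~\eqref{eq:hyp} is
that of Theorem~3.13 of \citet{JHA}, divided by $n$.

\begin{thm}\label{thm:compare}
Let $\beta\ge0$ and $\alpha+\beta\ge2$. Suppose that matchings $M$ and $M^*$
satisfy
\begin{equation}\label{eq:hyp}
 w(M(p),p)\le\alpha\,a(c)+\beta\,d(c,p)
\end{equation}
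whenever $M(p)\notin\cand(M^*)$ and $c\in\cand(M^*)\setminus\cand(M)$. Then
$\cost(M)\le\rho\cost(M^*)$, where $\rho=\max\{\alpha,1\}+\beta+1$. In
particular, $\rho=\alpha+\beta+1$ if $\alpha\ge1$.
\end{thm}

\begin{proof}
Call a candidate \emph{shared} if both matchings use it. Let $z$ minimize
$a(z)$ among the unshared candidates of $M^*$. Give each candidate used by
either matching the price
\[
 \pi(c)=\begin{cases}
  2\,a(c)&\text{if $c$ is shared,}\\
  (\alpha+\beta)\,a(z)&\text{otherwise.}
 \end{cases}
\]
(If all these candidates are shared, $z$ is never needed.) The two matchings
use the same shared candidates and equally many unshared ones, so they have
the same total price. Hence it suffices to show, for each position $p$ with
$x=M(p)$ and $y=M^*(p)$, that
\begin{equation}\label{eq:local}
 w(x,p)-\pi(x)+\pi(y)\le\rho\,w(y,p).
\end{equation}

\emph{Case 1: $x$ is shared.} By \eqref{eq:triangle},
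$w(x,p)-\pi(x)=d(x,p)-a(x)\le w(y,p)$. Also $\pi(y)\le(\alpha+\beta)\,a(y)$,
by $\alpha+\beta\ge2$ if $y$ is shared and by the choice of $z$ if it is not.

\emph{Case 2: $y$ is shared and $x$ is not.} By \eqref{eq:hyp} and
\eqref{eq:triangle} with $c=z$,
$w(x,p)-\pi(x)\le\beta\,(d(z,p)-a(z))\le\beta\,w(y,p)$. Also $\pi(y)=2\,a(y)$.

\emph{Case 3: neither is shared.} Here $\pi(x)=\pi(y)$, and \eqref{eq:hyp}
with $c=y$ gives $w(x,p)\le\max\{\alpha,\beta\}\,w(y,p)$.

Since $a(y)\le w(y,p)$, the three cases give \eqref{eq:local} with the factors
$\alpha+\beta+1$, $\beta+2$, and $\max\{\alpha,\beta\}$. Each is at most
$\rho$.
\end{proof}

The geometry enters this proof only through \eqref{eq:triangle}. That
inequality survives averaging over $p$, so the proof also covers the variant
in \citet{JHA} where a position is a finite set of points and $d(c,p)$ is the
average distance to them.

\section{Knowing Ordinal Position Preferences}\label{sec:positions}

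Suppose now that we know only how each position $p$ ranks the candidates by
$d(c,p)$. \emph{Serial dictatorship} visits the positions in any order and
gives each one its nearest unassigned candidate.

\begin{thm}\label{thm:five}
Serial dictatorship on position preferences has distortion at most $5$.
\end{thm}

\begin{proof}
Let $M$ be the output, let $x=M(p)$, and let $c\notin\cand(M)$. Then
$d(x,p)\le d(c,p)$, because $c$ was available to $p$. The triangle inequality
gives $a(x)\le a(c)+d(c,p)+d(p,x)$, and so $w(x,p)\le a(c)+3\,d(c,p)$. Apply
Theorem~\ref{thm:compare} with $\alpha=1$ and $\beta=3$.
\end{proof}

\section{Conclusion and Future Work}

With suitable prices, the bounds of $2\delta+1$, $7$, and $5$ all follow from
an inequality about one position. The appendices show that the guarantee for
individual rounds cannot by itself give less than $2\delta+1$, while a further
property of plurality veto gives $4$. The best distortion of a deterministic
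line-up mechanism that knows only voter preferences therefore lies between $3$
and $4$. We leave its exact value open.

\begin{thebibliography}{9}

\bibitem[Anshelevich et al.(2018)]{ABEPS}
E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
\emph{Artificial Intelligence}, 264:27--51, 2018.

\bibitem[Boehmer et al.(2020)]{BBFKN}
N.~Boehmer, R.~Bredereck, P.~Faliszewski, A.~Kaczmarczyk, and R.~Niedermeier.
Line-up elections: Parallel voting with shared candidate pool.
In \emph{SAGT}, 2020.

\bibitem[Gkatzelis et al.(2020)]{GHS}
V.~Gkatzelis, D.~Halpern, and N.~Shah.
Resolving the optimal metric distortion conjecture.
In \emph{FOCS}, pages 1427--1438, 2020.

\bibitem[Gkatzelis et al.(2026)]{GKRSV}
V.~Gkatzelis, H.~Karimi, E.~Rewinski, M.~Shamsipour, and A.~A. Voudouris.
Metric facility assignment with partial information.
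arXiv:2606.05905, 2026.

\bibitem[Goel et al.(2018)]{GHK}
A.~Goel, R.~Hulett, and A.~K. Krishnaswamy.
Relating metric distortion and fairness of social choice rules.
arXiv:1810.01092, 2018.

\bibitem[Jerrett et al.(2025)]{JHA}
C.~Jerrett, Y.~Han, and E.~Anshelevich.
Metric distortion of line-up elections: The right person for the right job.
In \emph{AAAI}, 2025. Full version: arXiv:2405.04020.

\bibitem[Kizilkaya et al.(2026)]{KAM}
F.~E. Kizilkaya, A.~Aggarwal, and E.~Micha.
Metric distortion of social welfare functions.
arXiv:2608.21790, 2026.

\bibitem[Kizilkaya and Kempe(2022)]{KK}
F.~E. Kizilkaya and D.~Kempe.
Plurality Veto: A simple voting rule achieving optimal metric distortion.
In \emph{IJCAI}, pages 349--355, 2022.

\bibitem[Kuhn(1955)]{Kuhn}
H.~W. Kuhn.
The Hungarian method for the assignment problem.
\emph{Naval Research Logistics Quarterly}, 2:83--97, 1955.

\end{thebibliography}

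\appendix

\section{Tight examples}\label{app:tight}

The factor $\rho=\max\{\alpha+\beta+1,\beta+2\}$ in Theorem~\ref{thm:compare}
is attained for all $\beta\ge0$ and $\alpha+\beta\ge2$. On the real line, put
one voter at $0$. For $i\in\{0,1\}$, put a position $p_i$ and a candidate
$c_i$ at $i$. The matching $M^*(p_i)=c_i$ costs $1$, and it is optimal because
filling $p_1$ always costs at least $1$. Each example adds a third candidate
$x$.

\emph{Example 1.} Put $x$ at $(\alpha+\beta)/2$, and let $M(p_1)=c_0$ and
$M(p_0)=x$. Then $w(x,p_0)=\alpha+\beta=\alpha\,a(c_1)+\beta\,d(c_1,p_0)$, so
\eqref{eq:hyp} holds, and $\cost(M)=\alpha+\beta+1$. If
$\alpha=\beta=\delta$ and $p_1$ is filled first, each choice is within a factor
$\delta$ of the best available one. Thus that guarantee alone cannot give a
bound below $2\delta+1$.

\emph{Example 2.} Suppose $\alpha<1$, so that $\beta>1$. Put $x$ at
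$(\beta+1)/2$, and let $M(p_0)=c_1$ and $M(p_1)=x$. Then
$w(x,p_1)=\beta=\alpha\,a(c_0)+\beta\,d(c_0,p_1)$, so \eqref{eq:hyp} holds,
and $\cost(M)=\beta+2>\alpha+\beta+1$.

\emph{Negative $\beta$.} No application has $\beta<0$, but the printed
statement allows it. Assume $\alpha+\beta\ge2$. For $-1\le\beta<0$, our proof
still gives $\alpha+\beta+1$. Only Case~2 changes: the triangle inequality
gives $a(z)-d(z,p)\le w(y,p)$, so the factor there is $|\beta|+2\le3$. For
$\beta<-1$ the statement fails. Take a voter at $0$, one position and its
optimal candidate at $1$, and the chosen candidate at $(\alpha+1)/2$. Then
\eqref{eq:hyp} holds and the ratio is $\alpha>\alpha+\beta+1$. Hence, given
$\alpha+\beta\ge2$, the factor $\alpha+\beta+1$ is valid exactly when
$\alpha\ge1$ and $\beta\ge-1$.

\section{A sharper bound for plurality veto}\label{app:veto}

In plurality veto, each candidate starts with one point for every voter who
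ranks it first. The voters then act once each, in any order. Each removes a
point from her least preferred candidate among those that still have one. The
candidate that loses the last point wins.

Let $\mu=\min_{c\in\Cand}a(c)$, where the minimum includes candidates that are
already assigned. The next lemma adapts Lemma~7 of \citet{KAM}, which builds
on the analysis of \citet{KK}. Since $\mu\le w(c,p)$, it also proves the
factor $3$ used for Corollary~\ref{cor:seven}.

\begin{lem}\label{lem:veto}
If plurality veto selects $x$ for position $p$, then $w(x,p)\le w(c,p)+2\mu$
for every candidate $c$ available in that round.
\end{lem}

\begin{proof}
Choose $s\in\Cand$ with $a(s)=\mu$. In the round for $p$, let $t_v$ be the
first choice of voter $v$, and let $b_v$ be the candidate from which she
removes a point. The winner has a point at the start of every turn, so $v$
weakly prefers $x$ to $b_v$. All points are removed, so the lists $(b_v)$ and
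$(t_v)$ agree up to order. Therefore
\begin{align*}
 n\,w(x,p)&\le\sum_v\bigl[d(v,s)+d(s,b_v)+d(b_v,p)\bigr]
 =\sum_v\bigl[d(v,s)+d(s,t_v)+d(t_v,p)\bigr]\\
 &\le\sum_v\bigl[2\,d(v,s)+d(v,t_v)+d(t_v,p)\bigr]
 \le 2n\mu+n\,w(c,p),
\end{align*}
where the last step uses that $v$ weakly prefers $t_v$ to $c$.
\end{proof}

\begin{thm}\label{thm:four}
Iterative election with plurality veto has distortion at most $4$, for any
orders of the positions and voters. For suitable orders, the cost ratio
approaches $4$ on a line with two voters, three candidates, and two positions.
\end{thm}

\begin{proof}
Follow the proof of Theorem~\ref{thm:compare}, but give the unshared
candidates the common price $2\,a(z)+\mu$. The total prices still agree. We
check \eqref{eq:local} with $\rho=4$, using $\mu\le a(y)\le w(y,p)$. In
Case~1, $w(x,p)-\pi(x)\le w(y,p)$ as before, and $\pi(y)\le3\,a(y)$. In
Case~2, $\pi(y)=2\,a(y)$, while Lemma~\ref{lem:veto} and \eqref{eq:triangle}
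give
\[
 w(x,p)-\pi(x)\le d(z,p)-a(z)+\mu\le2\,w(y,p).
\]
In Case~3 the prices cancel, and Lemma~\ref{lem:veto} gives
$w(x,p)\le w(y,p)+2\mu\le3\,w(y,p)$.

For the lower bound, let $0<\epsilon<1/2$. Put candidates at $-1$, $0$, and
$1$, and voters at $-\epsilon$ and $1$. The voter at $-\epsilon$ acts first in
both rounds. The first position is at $1-\epsilon$. Candidates $0$ and $1$
each get a point, and the first voter removes the point of candidate $1$. So
candidate $0$ wins, at total cost $3-\epsilon$. The second position is at $0$.
Candidates $-1$ and $1$ each get a point, and the first voter again removes
the point of candidate $1$. So candidate $-1$ wins, at total cost
$5-\epsilon$. Assigning candidate $1$ to the first position and candidate $0$
to the second costs $2+4\epsilon$. The ratio is at least
$(8-2\epsilon)/(2+4\epsilon)$, which tends to $4$ as $\epsilon\to0$.
\end{proof}

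\end{document}
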